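# Stable Training of Retrieval Models Using a Randomly Refreshed Negative Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

A negative cache lets a dual encoder sample negatives from stored document embeddings, of which only a small fraction is recomputed at each step. The standard rule recomputes the oldest entries, which minimizes staleness. In this paper, we ask whether this is the right rule, and show that it can fail where a staler one succeeds. At inverse temperature $\beta$ and learning rate $\eta$, oldest-first refreshing can require a refresh rate of order $\eta\beta^2$. For two separate towers and a corpus without dominant documents, we prove that refreshing *at random*, with a rarely used safeguard, attains the nonconvex convergence rate of exact stochastic gradients at a refresh rate of order $\eta\beta$. No schedule improves this order in the linearized dynamics. We also compute the linear stability threshold of every schedule. Finally, we determine the exact price of decoupling this threshold from the refresh rate: the mean age of the cache must grow by a factor of $\pi^2/8$, and an explicit schedule pays no more.

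## 1 Introduction

Dual encoders are usually trained with a softmax loss over a corpus that is too large to encode at every step. Lindgren, Reddi, Guo and Kumar [8] address this with a *negative cache*. They store an embedding of every document, sample a negative from the stored scores, and recompute the oldest $\rho$ fraction of the cache after each step. Their analysis bounds the gradient bias by the age of the cache. It suggests that the cache should be as young as possible, and that the learning rate $\eta$ should shrink with $\rho$.

The cache is also part of a feedback loop. The model pushes down the documents that the cache ranks highly, and keeps doing so until the cache registers the change. Whether this loop settles or oscillates depends on the whole distribution of ages. This raises a question that, to our knowledge, has not been studied for negative caches: *given a fixed budget of re-encodings, which entries should be refreshed?*

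In this work, we answer this question theoretically.

**Main Contributions:**

- We show that refreshing each entry independently with probability $\rho$ turns the leading staleness error into momentum. This removes the curvature of the softmax from the required refresh rate, up to a term that vanishes as the negatives spread over the corpus (Theorem 1). The result is global and dimension-free. It allows nonconvex encoders, a finite corpus and one negative per step.

- We show that oldest-first refreshing has no such guarantee. If $\eta\lambda/\rho>\pi^2/2$, where $\lambda$ is the curvature at the optimum, its average squared gradient over $T$ steps can be $\Omega(1/\log T)$ (Theorem 2). Random refreshing achieves $O(1/\sqrt T)$ on the same instance with the same $\eta$ and $\rho$.

- We compute the linear stability threshold of every schedule. The least mean age at which this threshold stops being proportional to $\rho$ is asymptotically $\pi^2/(16\rho)$, compared with $1/(2\rho)$ for oldest-first (Theorem 4).

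- We identify two obstacles that no schedule removes: curvature of the encoders, and parameter sharing between the towers (Proposition 5).

## 2 Background

### 2.1 Dual Encoders

We have documents $z_1,\dots,z_m$ and training pairs $(q_i,y_i)$ for $i\in[n]$, where $y_i\in[m]$. The score of a pair is $s_{ij}(\theta)=\phi_Q(q_i;\theta)\cdot\phi_D(z_j;\theta)$, and the loss is

$$\mathcal L(\theta)=-\frac1n\sum_i\log p_{iy_i}(\theta),\qquad p_{ij}=\frac{\exp(\beta s_{ij})}{\sum_k\exp(\beta s_{ik})}.$$

We write $\bar p_j=\frac1n\sum_ip_{ij}$ for the frequency with which exact sampling selects document $j$. Throughout, $\Delta\ge\mathcal L(\theta_0)-\inf\mathcal L$.

### 2.2 Training with a Negative Cache

The method of [8] keeps a table $\mathcal E_1,\dots,\mathcal E_m$. At step $t$ it draws $i$ uniformly and uses Gumbel-Max sampling to draw $J$ with probability proportional to $\exp(\beta\phi_Q(q_i;\theta_t)\cdot\mathcal E_J)$. It then sets

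$$g_t=\beta\nabla s_{iJ}(\theta_t)-\beta\nabla s_{iy_i}(\theta_t),\qquad\theta_{t+1}=\theta_t-\eta g_t.\tag{1}$$

Only the sampling weights are stale. *Oldest-first* refreshing cycles through $1/\rho$ equal blocks of documents and re-encodes one block at $\theta_{t+1}$. The algorithm in [8] also overwrites the entry of the positive document. That embedding is constant in Theorem 2, so we omit this step.

### 2.3 Related Work

For $\eta$ of order $T^{-1/2}$, the analysis of [8] retains the rate of SGD when $\rho$ is at least of order $T^{-1/4}$. Later work corrects stale embeddings with a learned model [10, 11] or replaces the cache by Markov chains [17]. Rejection sampling from stored scores has been used for convex softmax objectives [2]. These methods change the stored values or the sampler. We keep both, and our lower bounds concern only the update (1).

Analyses of SGD with a fixed delay take the learning rate inversely proportional to the delay [1, 16], and Giladi et al. [5] derive this rule from linear stability. The closest idea to ours is due to Mitliagkas et al. [9], who show that geometrically distributed delays act as momentum in the expected update of asynchronous SGD. Likewise, SAG [15] admits much larger steps than its cyclic predecessor IAG [3]. These methods use stale *gradients*. A negative cache instead combines fresh gradients with stale scores that are coupled by the partition function, and only one tower is delayed. Proposition 5 shows that this difference matters. Our safeguard and averaged output follow restarted momentum methods [7].

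Section 4 uses classical frequency-domain arguments. Positive definite memory kernels are known to stabilize Volterra equations [13], and $\pi^2/2$ is the known bifurcation point for a uniformly distributed delay [12]. Our optimal age profile is the window of Bohman [4], which arose from a different extremal problem. We have not found the inequality behind Theorem 4 in the literature.

## 3 Refreshing at Random

Suppose each entry is refreshed independently with probability $\rho$. The parameters that produced the entries then average to approximately

$$\bar\theta_{t+1}=(1-\rho)\bar\theta_t+\rho\theta_{t+1}.$$

To first order, and up to the curvature of the encoders, the cached gradient is the true gradient at

$$x_t=(\theta_t^Q,\bar\theta_t^D),$$

which pairs the current query tower with the averaged document tower. The lag $\theta_t-\bar\theta_t$ acts as the velocity of a heavy ball [14], so it need not be treated as an error.

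Algorithm 1 adds a safeguard that keeps this approximation valid. If the lag exceeds a radius $\delta$, it rebuilds the cache at $x_{t+1}$.

**Algorithm 1** Cached Gradient Descent with Random Refresh

> Input: learning rate $\eta$, refresh rate $\rho$, radius $\delta$.
>
> Set $\bar\theta_0=\theta_0$ and $\mathcal E_j=\phi_D(z_j;\theta_0)$ for all $j$. For $t=0,\dots,T-1$:
>
> 1. Sample $i$ and $J$ as in Section 2.2, and compute $\theta_{t+1}$ by (1).
> 2. Set $\bar\theta_{t+1}=(1-\rho)\bar\theta_t+\rho\theta_{t+1}$.
> 3. Independently for each $j$, with probability $\rho$ set $\mathcal E_j=\phi_D(z_j;\theta_{t+1})$.
> 4. If $\|\theta_{t+1}-\bar\theta_{t+1}\|>\delta$, *rebuild*: replace both vectors by $x_{t+1}$ and re-encode every document there.
>
> Output the average $\hat\theta$ of $x_s,\dots,x_{s+P-1}$, where $P=\lceil1/\rho\rceil$ and $s$ is uniform on $\{0,\dots,T-P-1\}$.

### 3.1 Theoretical Results

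**Assumption 1.** *For all $i$, $j$ and $\theta$:*

- *A1 The towers have separate parameters: $\theta=(\theta^Q,\theta^D)$, where $\phi_Q$ depends only on $\theta^Q$ and $\phi_D$ only on $\theta^D$.*
- *A2 The scores are twice continuously differentiable, with $\|\nabla s_{ij}\|\le M$ and $\|\nabla^2s_{ij}\|\le H$.*
- *A3 We have $\bar p_j\le\nu$.*

Condition A3 concerns an average over queries, so each query may still concentrate on a single document. It is needed only at the points $\bar\theta_t$.

Let $G=\beta M$. The Hessian of $\mathcal L$ is the sum of a covariance term of norm at most $G^2$, which comes from the softmax, and an encoder term of norm at most $2\beta H$. Define

$$r=\frac{H}{\beta M^2},\qquad\gamma=\frac{\rho}{\eta G^2},\qquad\varepsilon^2=\frac{\Delta}{\eta G^2T}+\eta G^2 .$$

For $r\le1$, the usual guarantee for SGD with exact negatives is a gradient norm of $O(G\varepsilon)$. The usual step size rule for delays asks that $\gamma$ be at least a constant. Our first result allows $\gamma$ to be much smaller.

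**Theorem 1.** *There are absolute constants $c_0,C_0,C>0$ with the following property. Suppose Assumption 1 holds, $T\ge2P$, and*

$$C_0\left(r+\sqrt\nu+\sqrt\varepsilon\right)\le\gamma\le1 .$$

*Then Algorithm 1 with $\delta=c_0\gamma/G$ satisfies:*

*(a) The expected number of rebuilds is at most $C(\Delta+\eta^2G^4T)/\gamma^3$, and at most $\rho T$.*

*(b) We have $\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le CG^2\varepsilon^2/\gamma^2$.*

*(c) With probability at least $0.9$, we have $\|\nabla\mathcal L(\hat\theta)\|\le CG\varepsilon$.*

The bound in (c) contains no staleness term. For fixed $\gamma$ and $\eta$ of order $T^{-1/2}$, the expected number of rebuilds stays bounded as $T$ grows.

To see that the order of refreshing is responsible, consider one query with embedding $1$ and a scalar parameter $\theta$. Let $\rho=1/P$, and let each of the $P$ blocks contain three documents, with embeddings $0$, $\tanh\theta$ and $-\tanh\theta$. The positive document has embedding $0$. We start at the global minimizer $\theta_0=0$, where the curvature is $\lambda=2\beta^2/3$. All blocks are identical, so the ordering is not adversarial.

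**Theorem 2.** *Fix $\beta\ge1$ and $\Gamma>\pi^2/2$, and let $\eta=\Gamma\rho/\lambda$. There is $c=c(\beta,\Gamma)>0$ such that, for all large $P$ and $P\log^2P\le T\le P^2$, oldest-first refreshing on this instance satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\ge\frac{c}{\log P}.$$

This instance satisfies Assumption 1 with $M=H=1$ and $\nu=1/P$, and it has $\Delta=0$ and $\gamma=2/(3\Gamma)$. If $\beta/\Gamma$ is a large enough constant, Theorem 1(b) bounds the same quantity by $O(1/P)$ for Algorithm 1. At $T=P^2$ the comparison is $O(1/\sqrt T)$ against $\Omega(1/\log T)$.

The safeguard does not account for this gap. By (a), it is used with probability $O(T/P^2)$. At $T=P^{3/2}$, random refreshing therefore achieves $O(P^{-1/2})$ even with line 4 deleted.

### 3.2 Computational Discussion

Take $\eta=G^{-2}\sqrt{\Delta/T}$, which minimizes $\varepsilon$, and the smallest $\gamma$ allowed by Theorem 1. The expected number of passes over the corpus after initialization, including rebuilds, is

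$$O\left(\left[\frac{H}{\beta M^2}+\sqrt\nu+\Big(\frac\Delta T\Big)^{1/8}\right]\sqrt{\Delta T}\right).$$

The guarantee in [8] uses order $T^{3/4}$ passes, though it requires neither A1, A3 nor smooth individual scores. A sharper analysis of oldest-first cannot recover the small factor in brackets, because Theorem 2 applies to every fixed $\gamma<4/(3\pi^2)$.

When the first term in brackets dominates, the refresh rate is of order $\eta\beta H$ instead of $\eta\beta^2M^2$. The only additional storage is for the averages $\bar\theta$ and $\hat\theta$.

## 4 General Refresh Schedules

Random refreshing doubles the mean age of the cache. We now ask how much of this increase is necessary.

A *schedule* is the law of the time $\tau\in\{1,2,\dots\}$ between consecutive refreshes of an entry, with $\mathbb E\tau=1/\rho$. In the steady state, the age distribution and the mean age are

$$a_k=\rho\Pr(\tau>k)\quad(k\ge0),\qquad\bar a=\tfrac\rho2\,\mathbb E[\tau(\tau-1)].$$

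Oldest-first has constant $\tau$, so it minimizes $\bar a$.

This section concerns linear stability in the large-corpus limit. In this limit, every document has many copies, and a fraction $a_k$ of them have age $k$. Freeze the query tower and linearize the expected update at a minimizer where the encoder term of the Hessian vanishes, as in Theorem 2. Along an eigenvector with eigenvalue $\lambda>0$, we obtain

$$\theta_{t+1}=\theta_t-\kappa\sum_{k\ge0}a_k\theta_{t-k},\qquad\kappa=\eta\lambda.\tag{2}$$

Let $A(\zeta)=\sum_ka_k\zeta^k$. As usual, (2) is *stable* if its characteristic function $F(\zeta)=1-\zeta+\kappa\zeta A(\zeta)$ has no zero with $|\zeta|\le1$. The *threshold* $\kappa^*$ is the largest value such that every $\kappa\in(0,\kappa^*)$ is stable.

**Lemma 3.** *Let $S(\omega)=\mathbb E\sin\omega\tau$, and let $\omega_1$ be its first zero in $(0,\pi]$. Reading division by zero as $+\infty$, we have*

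$$\kappa^*=\inf_{\omega\in(0,\pi]:\,S(\omega)=0}\ \frac{4\sin^2(\omega/2)}{\rho(1-\mathbb E\cos\omega\tau)}\ \ge\ \frac{2\sin^2(\omega_1/2)}\rho .$$

*If $\bar a\le1/\rho$, then also $\kappa^*\le72\,\omega_1^2/\rho$.*

If $S>0$ on $(0,\pi)$, then $\kappa^*\ge2/\rho$. Such a schedule is stable at every learning rate at which exact gradient descent is, however small $\rho$ may be. The next result gives the cost of this property, and shows that a much weaker property costs the same.

**Theorem 4.** *(a) Every sequence of schedules with $\rho\to0$ and $\kappa^*/\rho\to\infty$ satisfies $\liminf\rho\bar a\ge\pi^2/16$.*

*(b) For every $\rho\in(0,1)$ there is a schedule with $\kappa^*\ge2/\rho$ and $\rho\bar a\le\pi^2/16$.*

The schedule in (b) is explicit. Draw $X$ from the density $(\pi-x)\sin(x)/\pi$ on $[0,\pi]$, and then draw $\tau$ from the Poisson law with mean $sX$. Repeat both draws if $\tau=0$. The scale $s$ is chosen so that $\mathbb E\tau=1/\rho$.

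| Schedule | Mean age | Threshold for $\eta\lambda$ |
|---|---|---|
| Oldest-first | $(1-\rho)/(2\rho)$ | $2\sin^2(\pi\rho/2)/\rho\approx\pi^2\rho/2$ |
| Theorem 4(b) | at most $\pi^2/(16\rho)\approx0.617/\rho$ | at least $2/\rho$ |
| Random | $(1-\rho)/\rho$ | $2(2-\rho)/\rho$ |

Table 1: Three schedules with the same re-encoding budget.

Finally, neither the term $r$ in Theorem 1 nor condition A1 can be avoided by choosing another schedule.

**Proposition 5.** *Let $\beta\ge2$ and $\rho\le1/8$. There are two instances, each satisfying A2 with $M=H=1$ and having a strict local minimizer, whose linearized large-corpus dynamics are unstable for every schedule:*

*(a) one with separate towers, whenever $\rho<\eta\beta/24$;*

*(b) one with shared parameters, whenever $\rho<\eta\beta^2/96$.*

## 5 Conclusion

We showed that the youngest cache need not be the most useful one. Oldest-first refreshing ties the learning rate to the curvature of the softmax. Random refreshing removes this tie at the same refresh rate, and in the linearized dynamics about 23% more staleness is necessary and sufficient to remove it.

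Our nonconvex guarantee covers random refreshing. For the schedule of Theorem 4 we prove only linear stability. The guarantee applies to separate towers, as in [6], and not to the shared towers used in the experiments of [8]. We have not optimized the constants in Theorem 1 or run experiments.

# Appendix

## 6 Proof of Theorem 1

Rescale $\theta$ so that $G=1$, and let $\ell_{ij}=\beta s_{ij}$. Then $\|\nabla\ell_{ij}\|\le1$ and $\|\nabla^2\ell_{ij}\|\le r\le1$. It follows that $\|g_t\|\le2$, $\|\nabla\mathcal L\|\le2$ and $\|\nabla^2\mathcal L\|\le3$. We take $c_0\le1/72$, and $C_0$ large enough that $\rho=\gamma\eta\le\eta\le\varepsilon^2\le\delta$. The letter $C$ denotes absolute constants that do not depend on $C_0$, and $\mathbb E_t$ conditions on the history before step $t$.

Define

$$w_t=\theta_t-\bar\theta_t,\qquad v_t=w_t-\eta g_t,\qquad b_t=\mathbb E_tg_t-\nabla\mathcal L(x_t).$$

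We always have $\|w_t\|\le\delta$ and $\|v_t\|\le3\delta\le1/24$. Before a possible rebuild, $\bar\theta_{t+1}=\bar\theta_t+\rho v_t$ and $w_{t+1}=(1-\rho)v_t$. A rebuild leaves $x_{t+1}$ unchanged.

We first expand the cached gradient. Let $\psi(s)=e^s-1$ and

$$B_j(\theta)=\frac1n\sum_ip_{ij}\,(\nabla\log p_{ij})(\nabla\ell_{ij})^\top .$$

Since $\|\nabla\log p_{ij}\|\le2$ and $\|\nabla^2\log p_{ij}\|\le3$, we have $\|B_j\|\le2\bar p_j$, and the derivative of $B_j$ has norm at most $9\bar p_j$.

**Lemma 6.** *For vectors $h_1,\dots,h_m$, let $\tilde p_{ij}$ be the probabilities proportional to $\exp\ell_{ij}(\theta+h_j)$. With everything else evaluated at $\theta$,*

$$\Big\|\frac1n\sum_{i,j}(\tilde p_{ij}-p_{ij})\nabla\ell_{ij}-\sum_jB_jh_j\Big\|\le6\sum_j\bar p_j\,\psi(\|h_j\|)^2 .$$

*Proof.* Fix a query and drop its index. Let $f_j=\exp(\ell_j(\theta+h_j)-\ell_j(\theta))-1$ and $\psi_j=\psi(\|h_j\|)$. Then $|f_j|\le\psi_j$. Since $e^s-1-s\le\psi(s)^2/2$ for $s\ge0$, we also have $|f_j-\nabla\ell_j\cdot h_j|\le\psi_j^2$.

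The vector $\mu=\sum_j(\tilde p_j-p_j)\nabla\ell_j=\sum_j\tilde p_j\nabla\log p_j$ has norm at most $2$ and satisfies

$$\mu=\sum_jp_jf_j\nabla\log p_j-\mu\sum_jp_jf_j .$$

Hence $\|\mu\|\le4\sum_jp_j\psi_j$, and so the last term has norm at most $4\sum_jp_j\psi_j^2$. Replacing $f_j$ by $\nabla\ell_j\cdot h_j$ in the first term costs at most $2\sum_jp_j\psi_j^2$. Now average over queries. $\square$

**Lemma 7.** *For an absolute constant $C_1$, independent of $c_0$,*

$$\sum_{t<T}\mathbb E\|b_t\|^2\le C_1(r^2+\nu+\delta^2)\sum_{t<T}\mathbb E\left(\|w_t\|^2+\eta^2\right).$$

*Proof.* Let $\bar\theta_t+u_{j,t}$ be the parameter at which entry $j$ was last computed, and let $\Pi$ be the projection onto the document parameters. Set

$$U_{q,t}=\sum_j\bar p_j(\bar\theta_t)\,\psi(\|u_{j,t}\|)^q,\qquad\xi_t=\sum_jB_j(\bar\theta_t)\Pi u_{j,t}.$$

These quantities vanish initially and after a rebuild. It therefore suffices to bound their one-step growth before rebuilding. We omit the index $t$ where it is clear.

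Apply Lemma 6 at $\bar\theta$ twice. The choice $h_j=(w^Q,u_j^D)$ gives the cached weights, by A1. The choice $h_j=(w^Q,0)$ gives the exact weights at $x_t$. Moving the score gradients from $\bar\theta$ to $\theta_t$ or $x_t$ costs at most $2r\|w\|$. Subtracting the two expansions gives

$$\|b-\xi\|\le C(r\|w\|+\|w\|^2+U_2).$$

Since $U_2^2\le U_4$,

$$\|b\|^2\le C\left(\|\xi\|^2+(r^2+\delta^2)\|w\|^2+U_4\right).\tag{3}$$

*Bounding $U_q$ for $q\in\{2,4\}$.* Let $\mathbb E'$ average over the refresh decisions of step $t$ only. The next value of $u_j$ is $u_j-\rho v$ with probability $1-\rho$, and $(1-\rho)v$ otherwise. The weight $\bar p_j$ grows by a factor of at most $e^{2\rho\|v\|}$. Also,

$$\psi(\|u_j\|+\rho\|v\|)\le e^{\rho\|v\|}\left(\psi(\|u_j\|)+\rho\|v\|\right).$$

Convexity with weights $1-\rho/8$ and $\rho/8$ gives $(a+\rho a')^q\le e^{\rho/2}a^q+8^3\rho\,a'^q$ for $a,a'\ge0$. Using $6\|v\|\le1/4$, we obtain

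$$\mathbb E'U_{q,t+1}\le(1-\rho)e^{3\rho/4}U_{q,t}+C\rho\|v\|^q\le(1-\rho/8)U_{q,t}+C\rho\|v\|^q .$$

Summing over $t$ yields

$$\sum_{t<T}\mathbb EU_{q,t}\le C\delta^{q-2}\sum_{t<T}\mathbb E\|v_t\|^2.\tag{4}$$

*Bounding $\xi$.* Let $I_j$ indicate that entry $j$ is refreshed. Then $u_{j,t+1}=(1-\rho)u_j+(I_j-\rho)(v-u_j)$, so

$$\xi_{t+1}=(1-\rho)\xi_t+\sum_j(I_j-\rho)B_j(\bar\theta_t)\Pi(v-u_j)+\sum_j\left(B_j(\bar\theta_{t+1})-B_j(\bar\theta_t)\right)\Pi u_{j,t+1}.$$

Under $\mathbb E'$, the middle sum has independent centered terms. By A3, its second moment is at most

$$4\rho\sum_j\bar p_j^2\|v-u_j\|^2\le8\rho\nu(\|v\|^2+U_2).$$

The last sum has norm at most $C\rho\delta\sum_j\bar p_j(\|u_j\|+\|v\|)$, so its squared norm is at most $C\rho^2\delta^2(\|v\|^2+U_2)$. Young's inequality with factors $1+\rho$ and $1+1/\rho$ gives

$$\mathbb E'\|\xi_{t+1}\|^2\le(1-\rho)\|\xi_t\|^2+C\rho(\nu+\delta^2)(\|v\|^2+U_2).$$

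By (4), $\sum_{t<T}\mathbb E\|\xi_t\|^2\le C(\nu+\delta^2)\sum_{t<T}\mathbb E\|v_t\|^2$. Substitute this and (4) into (3), and use $\|v\|^2\le2\|w\|^2+8\eta^2$. $\square$

We now prove Theorem 1.

*Proof.* Choose $c_0$ small, and then $C_0$ large, so that $C_1(r^2+\nu+\delta^2)\le\gamma^2/16$. Let $\chi_t$ indicate a rebuild at step $t$. Write $Z_t=\nabla\mathcal L(x_t)$ and

$$V_t=\mathcal L(x_t)-\inf\mathcal L+\tfrac\gamma2\|w_t\|^2 .$$

*(a)* We have $x_{t+1}-x_t=(-\eta g_t^Q,\rho v_t^D)$ and $\|w_{t+1}\|^2+\delta^2\chi_t\le(1-\rho)^2\|v_t\|^2$. Since $\rho=\gamma\eta\le\eta$,

$$\mathcal L(x_{t+1})\le\mathcal L(x_t)-\eta Z^Q\cdot g^Q+\eta\gamma Z^D\cdot w^D+C\eta^2,$$

$$\tfrac\gamma2\left(\|w_{t+1}\|^2+\delta^2\chi_t\right)\le\tfrac\gamma2\|w\|^2-\eta\gamma^2\|w\|^2-\eta\gamma\,w\cdot g+C\eta^2 .$$

Add these and use $\mathbb E_tg=Z+b$. The terms in $Z^D\cdot w^D$ cancel, leaving

$$\begin{aligned}\mathbb E_t\left[V_{t+1}+\tfrac{\gamma\delta^2}2\chi_t\right]-V_t&\le-\eta\left(\|Z^Q\|^2+\gamma Z^Q\cdot w^Q+\gamma^2\|w\|^2+Z^Q\cdot b^Q+\gamma w\cdot b\right)+C\eta^2\\&\le-\tfrac\eta4\gamma^2\|w\|^2+2\eta\|b\|^2+C\eta^2 .\end{aligned}$$

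Sum over $t$ and absorb the bias with Lemma 7. As $\Delta+\eta^2T=\eta T\varepsilon^2$, we get $\mathbb EV_T\le C\eta T\varepsilon^2$ and

$$\frac1T\sum_{t<T}\mathbb E\left(\gamma^2\|w_t\|^2+\|b_t\|^2\right)\le C\varepsilon^2,\qquad\sum_{t<T}\mathbb E\chi_t\le\frac{C\eta T\varepsilon^2}{\gamma^3}\le\frac{C\rho T}{C_0^4}.\tag{5}$$

This proves (a) for large $C_0$.

*(b)* Let $Y_t=\nabla\mathcal L(\bar\theta_t)$ and $K_t=Y_t\cdot w_t$. By smoothness,

$$K_{t+1}\le(1-\rho)Y_t\cdot v_t+3\rho\|v_t\|^2+6\delta\chi_t .$$

Since $\|\mathbb E_tg_t-Y_t\|\le3\|w_t\|+\|b_t\|$,

$$\mathbb E_tK_{t+1}\le K_t-\tfrac\eta4\|Y_t\|^2+C\eta\left(\|w_t\|^2+\|b_t\|^2+\eta^2\right)+6\delta\,\mathbb E_t\chi_t .$$

We have $K_0=0$. Smoothness gives $\|Z_T\|^2\le6V_T$, so $|K_T|\le(\|Z_T\|+3\|w_T\|)\|w_T\|\le CV_T/\gamma$. Summing and applying (5) bounds the average of $\mathbb E\|Y_t\|^2$ by $C\varepsilon^2/\gamma^2$. The claim follows from $\|\nabla\mathcal L(\theta_t)-Y_t\|\le3\|w_t\|$.

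*(c)* Let $\langle\cdot\rangle$ denote the average over the output window, and set

$$\sigma=\|w_s\|+\|w_{s+P}\|+\langle\|w_t\|^2\rangle^{1/2}+\eta .$$

Since $T\ge2P$, (5) gives $\mathbb E\sigma^2\le C\varepsilon^2/\gamma^2$ and $\mathbb E\|\langle b_t\rangle\|\le C\varepsilon$. It also shows that a rebuild occurs in the window with probability at most $C/C_0^4\le1/20$.

Suppose no rebuild occurs. Then $\|\bar\theta_t-\bar\theta_s\|\le C\sigma$ for $s\le t\le s+P$. Hence

$$\|\langle g_t\rangle\|=\frac{\|\theta_s-\theta_{s+P}\|}{\eta P}\le C\gamma\sigma,\qquad\langle\|x_t-\hat\theta\|^2\rangle\le C\sigma^2 .$$

For every $h$ we have

$$\Big\|\nabla\mathcal L(\hat\theta+h)-\nabla\mathcal L(\hat\theta)-\sum_jB_j(\hat\theta)h\Big\|\le C(r\|h\|+\|h\|^2).$$

This follows from Lemma 6 if $\|h\|\le1$, and from the bounds on $\nabla\mathcal L$ and $B_j$ otherwise. Averaging over $h=x_t-\hat\theta$ removes the linear term. Therefore

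$$\|\nabla\mathcal L(\hat\theta)\|\le C(\gamma\sigma+r\sigma+\sigma^2)+\|\langle b_t\rangle\|+\|\langle g_t-\mathbb E_tg_t\rangle\| .$$

The last term has unconditional second moment at most $4/P\le4\varepsilon^2$. Since $r\le\gamma$ and $\varepsilon\le\gamma^2$, the right side has expectation at most $C\varepsilon$. Markov's inequality at level $1/20$ completes the proof. $\square$

## 7 Proof of Theorem 2

*Proof.* Constants may depend on $\beta$ and $\Gamma$. After rescaling, the logits are $0$ and $\pm h(\theta)$ with $h(\theta)=\beta\tanh(\theta/\beta)$. We then have $\lambda=2/3$, $\eta=3\Gamma/(2P)$ and $|g_t|\le1$. Let $\langle\cdot\rangle_t$ average over the times $t-P+1,\dots,t$, with $\theta_t=0$ for $t<0$. Define the remainder $R_t$ by

$$\mathbb E_tg_t=h'(\theta_t)\frac{2\langle\sinh h(\theta)\rangle_t}{1+2\langle\cosh h(\theta)\rangle_t}=\lambda\langle\theta\rangle_t+R_t.\tag{6}$$

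The linear part is (2) with $\kappa=\Gamma/P$ and uniform ages. Let $F$ be its characteristic function.

*Step 1: an unstable root.* As $P\to\infty$, the function $PF(e^{-z/P})$ converges locally uniformly to

$$f(z)=z+\Gamma(1-e^{-z})/z .$$

The zeros of $f$ with $\operatorname{Re}z\ge0$ satisfy $|z|^2\le2\Gamma$. A zero $z=iy$ occurs exactly when $y$ is an odd multiple of $\pi$ and $\Gamma=y^2/2$. Such a zero is simple, and $dz/d\Gamma=2/(\Gamma-2iy)$ has positive real part. Thus zeros enter the right half-plane at $\Gamma=\pi^2/2$ and never leave it. Fix a zero $z_0$ with $\operatorname{Re}z_0>0$. By Hurwitz's theorem, $F$ has a zero $\zeta_0=e^{-(z_0+o(1))/P}$.

Choose $\alpha\in(0,\operatorname{Re}z_0)$ so that $f$ has no zero with real part $\alpha$, and let $\varrho=e^{-\alpha/P}$. For large $P$,

$$|F(\zeta)|\ge c|1-\zeta|\ge c'/P\qquad\text{on }|\zeta|=\varrho.\tag{7}$$

Indeed, $|F(\zeta)-(1-\zeta)|\le2\Gamma/(P^2|1-\zeta|)$, which proves (7) when $P|1-\zeta|\ge2\sqrt\Gamma$. On the remaining arc, (7) follows from the convergence to $f$.

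*Step 2: the iterates cannot stay near the minimizer.* Let $K=\lceil2\alpha^{-1}P\log P\rceil$. We claim that there are constants $\delta,c_1>0$ such that, for every $t_0$,

$$\Pr\left(|\theta_t|>\delta\text{ for some }t\in[t_0-P,t_0+K]\right)\ge c_1.\tag{8}$$

Condition on the history at $t_0$. We may assume $|\theta_t|\le\delta\le1$ on $[t_0-P,t_0]$. Run two independent continuations. Let $D_s$, $W_s$ and $N_s$ be the differences between their values of $\theta_t$, $R_t$ and $g_t-\mathbb E_tg_t$ at time $t=t_0+s$. These sequences grow at most linearly, and $D_s=0$ for $s\le0$. Their generating functions therefore satisfy

$$F(\zeta)D(\zeta)=-\eta\zeta\left(W(\zeta)+N(\zeta)\right),\qquad|\zeta|<1.\tag{9}$$

Define $\|D\|_*^2=P^{-1}\sum_s\varrho^{2s}D_s^2$, and similarly for other sequences. Parseval's identity and (7) give

$$\|D\|_*\le C\|W\|_*+X,$$

where $X^2$ is $\eta^2/P$ times the mean of $|N/F|^2$ on $|\zeta|=\varrho$. The $N_s$ are bounded martingale differences, so $\mathbb E|N(\zeta)|^2\le CP$ on this circle. The mean of $|1-\zeta|^{-2}$ there is $(1-\varrho^2)^{-1}\le CP$. Hence $\mathbb EX^2\le C/P$.

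Let $\mathcal A$ be the event that both continuations stay in $[-\delta,\delta]$ until time $t_0+K$. On $\mathcal A$, differentiating (6) gives $|W_s|\le C\delta(|D_s|+\langle|D|\rangle_s)$ for $s\le K$. For all $s$ we have $|W_s|\le C(1+s/P)$, so the terms with $s>K$ have norm at most $1/P$. Thus $\|W\|_*\le C\delta\|D\|_*+1/P$. For small $\delta$, it follows that

$$\|W\|_*\le C\delta X+2/P\qquad\text{on }\mathcal A .$$

Evaluating (9) at $\zeta_0$ and applying Cauchy–Schwarz gives $|N(\zeta_0)|=|W(\zeta_0)|\le CP\|W\|_*$. Therefore

$$\mathbb E\left[|N(\zeta_0)|^2\mathbf 1_{\mathcal A}\right]\le C\delta^2P+C .$$

During the first $P$ steps both continuations stay within $1+\eta P=O(1)$ of zero, so each $N_s$ with $s<P$ has variance at least $c$. Hence $\mathbb E|N(\zeta_0)|^2\ge cP$. Azuma's inequality gives $\mathbb E|N(\zeta_0)|^4\le CP^2$. Combining these bounds,

$$cP\le C\delta^2P+C+CP\Pr(\mathcal A^c)^{1/2},$$

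with constants independent of $\delta$. For small $\delta$ and large $P$, this bounds $\Pr(\mathcal A^c)$ from below. The two continuations have the same law, so (8) follows.

*Step 3: the iterates stay where the gradient is large.* Let $\Phi(\theta)=(|\theta|-\eta P)_+^2$. If $|\theta_t|>\eta P$, the last $P$ iterates have the same sign, and by (6) so does $\mathbb E_tg_t$. Since $\Phi'$ is $2$-Lipschitz, $\Phi(\theta_t)+\eta^2(T-t)$ is a nonnegative supermartingale. As $\eta^2T\le C$, the maximal inequality gives a constant $B$ with $\Pr(\max_{t\le T}|\theta_t|>B)\le c_1/2$.

The interval $[0,T)$ contains at least $cT/K$ disjoint windows of length $K+2P$. Each step moves $\theta$ by at most $\eta$. By (8), with probability at least $c_1/2$, a given window contains at least $cP$ times at which $\delta/2\le|\theta_t|\le B$. On this set $|\mathcal L'|$ is bounded below by a positive constant. The expected average is therefore at least $cP/K\ge c'/\log P$. $\square$

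## 8 Proof of Lemma 3 and Theorem 4

We begin with Lemma 3.

*Proof.* Any zero of $F$ in the closed unit disk satisfies $|1-\zeta|\le\kappa$. For small $\kappa$, continuity gives $\operatorname{Re}(\zeta A(\zeta))>0$ at such points, and hence $\operatorname{Re}F>0$. So small values of $\kappa$ are stable. By the argument principle, stability persists until $F$ has a zero on the unit circle.

We have $F(1)\ne0$ and $A(\zeta)=\rho(1-\mathbb E\zeta^\tau)/(1-\zeta)$. For $\omega\in(0,\pi]$, the equation $F(e^{i\omega})=0$ is therefore equivalent to

$$\kappa\rho\left(1-\mathbb Ee^{i\omega\tau}\right)=4\sin^2(\omega/2).$$

This proves the formula and the lower bound.

If $\bar a\le1/\rho$, then $\mathbb E\tau^2\le3/\rho^2$. Let $u=\rho/3$. The inequality $\sin x\ge x-x^2/2$ shows that $S>0$ on $(0,u]$ and $S(u)\ge1/6$. Thus $\omega_1>u$, and

$$\tfrac16\le S(u)+S(\omega_1-u)\le2\,\mathbb E|\sin(\omega_1\tau/2)|\le\sqrt{2(1-\mathbb E\cos\omega_1\tau)}.$$

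Taking $\omega=\omega_1$ in the formula gives the upper bound. $\square$

Theorem 4 rests on the following inequality.

**Lemma 8.** *Let $X\ge0$ satisfy $\mathbb EX^2<\infty$ and $\mathbb E\sin uX\ge0$ for all $u>0$. Then*

$$\mathbb EX^2\ge\frac{\pi^2}8(\mathbb EX)^2 .$$

*The density $(\pi-x)\sin(x)/\pi$ on $[0,\pi]$ satisfies the hypothesis and attains equality.*

*Proof.* Consider

$$h(x)=\frac8\pi\sum_{k\ge1\text{ odd}}\left(\frac1k-\frac1{k^3}\right)\sin kx .$$

The sine series of $1$ and of $x(\pi-x)$ show that $h(x)=x^2-\pi x+2$ on $(0,\pi)$. The function $h$ is odd and $2\pi$-periodic, and vanishes at multiples of $\pi$, so $|h|\le2$. The quadratic is at least $2$ at $x=0$ and for $x\ge\pi$. Hence $h(x)\le x^2-\pi x+2$ for all $x\ge0$.

The coefficients of $h$ are nonnegative and its partial sums are uniformly bounded. For every $u>0$ we therefore have

$$0\le\mathbb Eh(uX)\le u^2\,\mathbb EX^2-\pi u\,\mathbb EX+2 .$$

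Minimizing over $u$ proves the inequality. For the stated density, direct integration gives

$$\mathbb EX=\frac4\pi,\qquad\mathbb EX^2=2,\qquad\mathbb E\sin uX=\frac{2u(1+\cos\pi u)}{\pi(u^2-1)^2}\ge0,$$

where the last expression is extended continuously to $u=1$. $\square$

We now prove Theorem 4.

*Proof.* (a) Suppose $\rho\bar a$ converges along a subsequence to a limit below $\pi^2/16$. Lemma 3 then gives $\omega_1/\rho\to\infty$. The variables $\rho\tau$ have mean $1$ and bounded second moment $2\rho\bar a+\rho$. A further subsequence converges in law to some $X$. Uniform integrability gives $\mathbb EX=1$, and Fatou's lemma gives $\mathbb EX^2<\pi^2/8$. For each $u>0$ we eventually have $u\rho<\omega_1$, so $\mathbb E\sin uX=\lim S(u\rho)\ge0$. This contradicts Lemma 8.

(b) Let $X$ have the extremal density, and let $N$ be Poisson with mean $sX$. Let $\tau$ have the law of $N$ conditioned on $N\ge1$. As $s$ ranges over $(0,\infty)$, the mean of $\tau$ varies continuously from $1$ to $\infty$, so it equals $1/\rho$ for some $s$. Then

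$$\rho\bar a=\frac{\mathbb E[\tau(\tau-1)]}{2(\mathbb E\tau)^2}=\Pr(N\ge1)\frac{\mathbb EX^2}{2(\mathbb EX)^2}\le\frac{\pi^2}{16}.$$

Fix $\omega\in(0,\pi)$, and put $c=s(1-\cos\omega)$ and $u=s\sin\omega$. Both are positive. The Cauchy density $k(v)=c/(\pi(c^2+v^2))$ has characteristic function $e^{-c|x|}$, so

$$\mathbb E\sin\omega N=\mathbb E\left[e^{-cX}\sin uX\right]=\int_0^\infty\left(k(v-u)-k(v+u)\right)\mathbb E\sin(vX)\,dv>0 .$$

Conditioning on $N\ge1$ preserves the sign. Thus $\omega_1=\pi$, and Lemma 3 gives $\kappa^*\ge2/\rho$. $\square$

## 9 Proof of Proposition 5

*Proof.* Both instances have one query, a scalar parameter, and three equally numerous types of document. The positive document is of the first type.

For (a), let $\phi_Q=1$, and let the document embeddings be $\frac12\sin^2\theta$ and $\pm\sqrt{2/\beta}\,\sin\theta$. The point $0$ is stationary, with curvature $\lambda=2\beta/3$.

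For (b), let $\phi_Q=(\cos\frac\theta2,\sin\frac\theta2)$, and let the document embeddings be $0$ and $\pm(\sin\theta,-\cos\theta)$. A nonzero entry computed at $\theta'$ has cached score $\pm\sin(\theta'-\theta/2)$. The point $0$ is stationary, with curvature $\lambda=\beta^2/6$.

In both cases, expanding the expectation of (1) at $0$ gives

$$\theta_{t+1}=\theta_t+\kappa\theta_t-2\kappa\sum_ka_k\theta_{t-k},\qquad\kappa=\eta\lambda,$$

and the hypothesis states that $\kappa>16\rho$. The characteristic function is $1-\zeta-\kappa\zeta+2\kappa\zeta A(\zeta)$, which equals $1$ at $\zeta=0$.

Every schedule has $a_k\le\rho$, so $A(1-4\rho)\le1/4$. Since $1-4\rho\ge1/2$, the characteristic function at $\zeta=1-4\rho$ is at most $4\rho-\kappa/4<0$. It therefore has a zero in $(0,1)$. $\square$
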